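# The price of fleet standardization under city access restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a carrier can lose by operating only the best $p$ vehicle types from an arbitrary catalogue, in the continuous approximation model of Franceschetti et al. (2017). For a single strip and fleets of any size, the worst-case relative loss has three regimes. It is $\Theta(1/p^2)$ if route durations are unrestricted. It is $\Theta(1/p)$, as $p$ grows, under time limits of fixed tightness that let every type reach the whole strip. It is unbounded for every $p$ if the limits may be arbitrarily tight. For a strip with dense demand we also find the leading constants. Without limits the loss is asymptotic to $\pi^2/(48p^2)$. With limits, the number of types needed for a given accuracy grows as the double logarithm of their tightness. For areas with several strips we obtain upper bounds that do not depend on the size of the catalogue or of the fleet.

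*Keywords:* Fleet composition; City logistics; Continuous approximation; Worst-case analysis

## 1. Introduction

Urban carriers can choose among cargo bikes, vans and trucks of many sizes, and cities often limit the time that each may spend downtown. Variety has costs of its own. Premik and Yu (2026), for example, find that more varied municipal bus fleets are less utilized and more expensive. A carrier therefore needs to know how much it gives up by standardizing on a few types.

Fleet composition has been studied with routing models (Golden et al., 1984) and with continuous approximations (Jabali et al., 2012). Franceschetti et al. (2017) introduce access time limits and compare mixed and homogeneous fleets numerically for two types. Mixing saves about 0.1% on average in their experiment, but more than 50% in rare cases. We know of no worst-case bound on this saving, or on the benefit of further types.

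The question is an assortment problem in the sense of Pentico (2008). If vehicles are divisible and unrestricted, it amounts to approximating a concave function by tangents. Errors of order $1/p^2$ are familiar in that setting from circumscribed polygons (Fejes Tóth, 1940) and menus of tariffs (Wilson, 1993). Magnanti and Stratila (2012) give pointwise bounds that depend on the range of the argument. These results do not cover whole vehicles, for which rounding may add a vehicle in each zone. Conversely, sparse solutions of linear integer equations (Eisenbrand and Shmonin, 2006; Kuhlmann et al., 2024) do not account for costs and capacities that change with position.

We make three contributions. First, for an unrestricted strip we prove that the loss is $\Theta(1/p^2)$ even with whole vehicles, however few, and that mixing saves at most 50%. Second, we show that time limits change the order of the loss to $1/p$, and that severe limits make it unbounded. Third, we find the leading constants for dense demand and give upper bounds for several strips.

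Section 2 states the model, Section 3 presents the results, and Section 4 evaluates the bounds. Section 5 concludes. The proofs are in the Appendix.

## 2. Model

### 2.1. Problem setting

We use the model of Franceschetti et al. (2017), which rests on the dual strip routes of Daganzo (1987). A strip has length $L$, width $W$ and customer density $\delta$. The depot lies at distance $\varphi$ below it. Vehicles travel at speed $v$ and spend time $h$ at each customer.

Type $k\in\{1,\dots,K\}$ has fixed cost $f_k>0$, variable cost $o_k\ge0$, capacity $Q_k$ and time limit $T_k\le\infty$. We call $R_k=vT_k/2$ its *reach*. A vehicle serves one sector $[l-y,l]$, with *top* $l$ and length $y$, at cost

$$g_k(y;l)=f_k+o_k\left(2(\varphi+l)+y\delta W^2/6\right).\tag{1}$$

The sector is feasible if

$$y\le \frac{Q_k}{\delta W}\quad\text{and}\quad y\le\beta(R_k-l),\qquad\text{where }\beta=\frac{12}{\delta W^2+6hv\delta W}.\tag{2}$$

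A *plan* is a partition of $[0,L]$ into feasible sectors, each with a type. Any number of vehicles of each type may be used.

Franceschetti et al. assume that larger vehicles have weakly higher variable costs and weakly tighter limits. Our upper bounds do not need this assumption, and all our lower-bound instances satisfy it.

### 2.2. The price of standardization

Let $C(S)$ be the least cost of a plan with types in $S$. Put $C_p=\min_{|S|\le p}C(S)$ and $C=C_K$.

With $R=\min_kR_k$, the *tightness* of an instance is $R/(R-L)$. It is the factor by which the time left for deliveries shrinks between the bottom and the top of the strip, for the most restricted type. It equals 1 if there are no limits, and we set it to $\infty$ if $R\le L$. The *price of standardization* is

$$\rho_p(\sigma)=\sup\{C_p/C:\ \text{feasible instances of tightness at most }\sigma\}.$$

The supremum ranges over all catalogues, of any size, and all other data.

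## 3. Analytical results

### 3.1. Single strip, no access restrictions

We begin with homogeneous fleets.

**Proposition 3.1.** $\rho_1(1)=2$.

Savings above 50% therefore require time limits or more than one strip. Additional types reduce the loss quadratically.

**Theorem 3.1.** *There is an absolute constant $A$ such that, for all $p\ge1$,*

$$1+\frac{\pi^2}{12(2p+1)^2}\le\rho_p(1)\le1+\frac{A}{p^2}.$$

The difficulty is that a plan may fit the strip exactly. If the optimal fleet has about $2p$ vehicles, a single extra vehicle already costs a fraction of order $1/p$. Our proof deletes some groups of vehicles and duplicates others. A counting argument selects them so that the first-order changes in cost cancel and the strip remains covered.

### 3.2. Single strip, access restrictions

Time limits change the exponent.

**Theorem 3.2.** *Let $1<\sigma<\infty$. For all $p\ge1$,*

$$\rho_p(\sigma)\ge1+\frac{\ln(1+\frac12\ln\sigma)}{4p},$$

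*even if all types have the same time limit. For an absolute constant $A'$ and all $p\ge9\log_2(2\sigma)$,*

$$\rho_p(\sigma)\le1+\frac{A'\log_2(2\sigma)}{p}.$$

The reason is that the cost per customer of a type has a kink where both constraints in (2) bind. Farther out, the vehicle runs out of time before it is full. Closer in, it is full before its time is up. A type used at the wrong distance thus incurs a first-order loss.

The lower bound implies $\rho_p(\infty)=\infty$ for every $p$. The next example shows that $p+1$ vehicles are enough for this.

**Example 3.1.** Fix $0<\eta<1/2$ and take the strip narrow enough that $\beta\ge2/\eta$. For $j=1,\dots,p+1$, let $y_j=\eta^j$ and $l_j=y_1+\dots+y_j$, and set $L=l_{p+1}$. Type $j$ has $f_j=1$, $o_j=0$, $Q_j=\delta Wy_j$ and $R_j=l_j+y_j/\beta$.

One vehicle of each type covers the strip, so $C\le p+1$. Suppose type $j$ is withdrawn. Earlier types cannot enter the upper half of its sector, and later types cover at most $\eta y_j$ per vehicle. Hence $C_p\ge1/(2\eta)$, which is arbitrarily large.

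### 3.3. Single strip, dense demand

Assume that the tightness is finite. The largest load of type $k$ at distance $x$, and its cost per customer at that load, are

$$q_k(x)=\min\left\{Q_k,\frac{2(R_k-x)}{W/6+hv}\right\},\qquad c_k(x)=\frac{f_k+2o_k(\varphi+x)}{q_k(x)}+\frac{o_kW}{6}.\tag{3}$$

Define

$$\bar C(S)=\frac1L\int_0^L\min_{k\in S}c_k(x)\,dx,\tag{4}$$

and define $\bar C_p$, $\bar C$ and $\bar\rho_p(\sigma)$ from $\bar C(S)$ as in Section 2.2.

**Lemma 3.1.** *If $\delta\to\infty$ with all other data fixed, then $C(S)/(\delta WL)\to\bar C(S)$. Hence $\bar\rho_p(\sigma)\le\rho_p(\sigma)$.*

Write $\tau(\alpha)=(\tan\alpha)/\alpha$ and $\kappa(\Delta)=(e^\Delta-1)/\Delta$.

**Theorem 3.3.** *(a) $\bar\rho_1(1)=4/3$. Moreover, $\bar\rho_p(1)\ge\tau(\frac{\pi}{4p+2})$ for $p\ge1$ and $\bar\rho_p(1)\le\tau(\frac{\pi}{4p-4})$ for $p\ge2$. In particular,*

$$\bar\rho_p(1)=1+\frac{\pi^2}{48p^2}+O(p^{-3}).$$

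*(b) Let $1<\sigma<\infty$. For every $a>1$, $p\ge1$ and integer $1\le i<p$,*

$$\bar\rho_p(\sigma)\ge\kappa\left(\frac{(1-1/a)\ln(1+a^{-1}\ln\sigma)}{p}\right),\qquad \bar\rho_p(\sigma)\le\kappa\left(\frac{\ln(8+8\ln\sigma)}{p-i}\right)+\frac1i,$$

*where the first bound also holds for $p=1$. Consequently, for fixed $\varepsilon>0$ and $\sigma\to\infty$, the least $p$ with $\bar\rho_p(\sigma)\le1+\varepsilon$ is*

$$(1+o(1))\,\frac{\ln\ln\sigma}{\kappa^{-1}(1+\varepsilon)}.$$

Part (a) is close to Fejes Tóth's bound for circumscribed polygons. Its constant $4/3$ comes from the same triangle as in Pigou's routing example (Roughgarden and Tardos, 2002). Part (b) is specific to time limits.

### 3.4. Multiple strips

Now let a $W\times L$ rectangle be cut into $s$ strips of equal width, with $s$ chosen optimally. Strip $i$ has offset $|s+1-2i|W/(2s)$. The offset is added to $\varphi$ and subtracted from every reach. Put $L'=L+W/2$ and define the tightness as $\sigma=R/(R-L')$.

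**Theorem 3.4.** *Let $0<\varepsilon\le1$. A cost within a factor $1+\varepsilon$ of the optimum can be achieved with $O(1/\varepsilon)$ types if $\sigma=1$, and with $O(\sigma\log(2\sigma)/\varepsilon^2)$ types if $\sigma<\infty$. The implied constants are absolute.*

For dense demand and narrow strips, we use the strip width in (3). We also replace the uniform distribution in (4) by the distribution $\mu$ of the $L_1$ distance $x$ from the midpoint of the bottom edge.

Let $r=\varphi+x$ have mean $\bar r$, and let $H=\mathbb E|r-\bar r|/(2\bar r)$. This is the Hoover inequality index of the distances to the depot.

**Proposition 3.2.** *In this dense model of the rectangle:*

*(a) If $\sigma=1$, the relative saving $1-\bar C/\bar C_1$ is at most $H$, and $H\le1/4$. The bound $H$ is sharp as the strip width tends to zero.*

*(b) If $\sigma=1$ and $p\ge2$, then $\bar C_p/\bar C\le2\tau(\frac{\pi}{4p-4})-1$.*

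*(c) If $1<\sigma<\infty$, the upper bound of Theorem 3.3(b) holds for $\bar C_p/\bar C$.*

## 4. Numerical analysis

Our proofs give very large values of $A$ and $A'$, but the bounds for dense demand are informative for small $p$. Table 1 evaluates Theorem 3.3, with $a=2$ in part (b).

**Table 1.** Bounds on the worst-case loss $\bar\rho_p-1$ in a dense strip.

| $p$ | No limits, lower bound | No limits, upper bound | $\sigma=10$, lower bound |
|---|---|---|---|
| 3 | 1.71% | 5.48% | 6.66% |
| 4 | 1.02% | 2.35% | 4.94% |
| 6 | 0.48% | 0.84% | 3.26% |
| 10 | 0.18% | 0.26% | 1.93% |

Without limits, six types always come within 1% of the full catalogue. At $\sigma=10$, the same guarantee requires at least twenty.

The base scenario of Franceschetti et al. has $W=10$, $L=30$ and $\varphi=3$, which gives $H\approx0.185$. With dense demand and no limits, no catalogue can save more than 18.5% over its best single type in that city.

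## 5. Conclusions

In a single strip, a tolerance $\varepsilon$ calls in the worst case for $\Theta(\varepsilon^{-1/2})$ types without time limits, and for $\Theta(\varepsilon^{-1})$ types under limits of fixed finite tightness. No fixed number of types suffices under arbitrary limits. Access restrictions can therefore create a need for variety that capacities and costs alone cannot.

Two gaps remain. For finite fleets, the coefficient of $1/p$ is determined only between the orders $\log\log\sigma$ and $\log\sigma$ as $\sigma\to\infty$. We also do not know whether the exponents in Theorem 3.4 are best possible. All results concern the cost model (1)–(2), not exact routes through individual customers.

## Appendix A. Proofs

We repeatedly use the following consequence of (1) and (2).

**Inward move.** A type that serves a sector can also serve any sector that is no longer and has no higher top, at no greater cost. In particular, sectors may be truncated.

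### A.1. Proof of Proposition 3.1

Scale lengths so that $L=1$, and consider any plan. Write the cost of a sector of length $y$ and top $l$ as $g=F+2ol$, where $F\ge0$ does not depend on $l$.

Let $n=\lceil1/y\rceil$. The type of this sector can serve the whole strip with $n$ sectors whose tops are $1,1-y,\dots,1-(n-1)y$. Their mean top is $\bar l=1-(n-1)y/2$, so they cost at most $n(F+2o\bar l)$. Let $C'$ be the cost of the cheapest homogeneous plan obtained in this way from any sector. Then $g\ge(C'/n)\min\{1,l/\bar l\}$. We claim that

$$\frac1n\min\{1,l/\bar l\}\ \ge\ \int_{l-y}^l\tfrac23\min\{1,2x\}\,dx.\tag{A.1}$$

The right side is at most $1/2$, which is its value on $[0,1]$. It is also at most $2l/3$.

- If $n=1$, the left side equals 1.
- If $n=2$, then $\bar l\le3/4$, and the left side is at least $\min\{1/2,2l/3\}$.
- If $n\ge3$, put $z=(n-1)y<1$. Then $ny\le3/2$ and $ny\bar l=\frac n{n-1}z(1-z/2)\le3/4$. The left side is thus at least $y\min\{2/3,4l/3\}$.

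This proves (A.1). Summing over the sectors shows that the given plan costs at least $C'/2$.

For sharpness, take $o_1=o_2=0$. Let type 1 cover length $\eta<1/2$ at cost $2\eta$, and let type 2 cover length $1-\eta$ at cost 1. Then $C\le1+2\eta$ and $C_1\ge2$. ∎

### A.2. Proof of Theorem 3.1

The lower bound follows from Lemma 3.1, Theorem 3.3(a) and $\tau(\alpha)\ge1+\alpha^2/3$.

For the upper bound, call a run of consecutive sectors of equal type and equal length a *block*. Let $\Psi_n$ be the least cost of a plan with at most $n$ blocks. The minimum exists because fixed costs are positive. Clearly $C_p\le\Psi_p$.

**Lemma A.1.** *There is an absolute constant $B$ such that, for every $n\ge3$, some $n'<n$ satisfies $\Psi_{n'}\le\left(1+B(n-n')/n^3\right)\Psi_n$.*

The proof combines the pigeonhole exchange of Eisenbrand and Shmonin (2006) with the partial colouring idea of Beck (1981).

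*Proof.* Take a plan attaining $\Psi_n$. We may assume that it has $n$ blocks, since otherwise $n'=n-1$ works. Number the blocks from the bottom. Let block $j$ have length $z_j$, top $Z_j$ and cost $\pi_j$, and put $\Pi_j=\pi_1+\dots+\pi_j$.

By (1), a sector of length $y$ costs the integral of $a+bx$ over the sector, where $b=2o_k/y$ and $a>0$ do not depend on its position. Hence

$$\pi_j=\int_{Z_{j-1}}^{Z_j}(a_j+b_jx)\,dx,\qquad a_j>0,\quad b_j\ge0.$$

*Step 1: consequences of optimality.* Swapping blocks $j$ and $j+1$ changes the cost by $z_jz_{j+1}(b_j-b_{j+1})$. Therefore $b_1\ge\dots\ge b_n$, which is the rule of Smith (1956). It follows that

$$\Pi_i\ge b_iZ_i^2/2.\tag{A.2}$$

Next let $2\le i<j$, and let the sectors of block $j$ have length $y$. We can replace the first $i$ blocks by $\lceil Z_i/y\rceil$ inward copies of such a sector, one of them truncated. They form at most two blocks, and each copy costs at most $\pi_jy/z_j$. Optimality gives

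$$\Pi_i\le\pi_j(1+Z_i/z_j).\tag{A.3}$$

*Step 2: choice of a prefix.* Choose $m\in\{3,\dots,n\}$ to minimize $\Pi_m/m^3$, and put $\Pi=\Pi_m$. Then $\Pi\le m^3\Psi_n/n^3$. We will change only the first $m$ blocks.

Let $m_0$ be a sufficiently large absolute constant. If $m<m_0$, the construction in A.1 replaces these blocks by at most two, at an extra cost of at most $\Pi\le m_0^3\Psi_n/n^3$. This proves the lemma in that case.

Assume $m\ge m_0$ and put $i=\lceil m/2\rceil$. The choice of $m$ gives $\Pi_i\ge\Pi/8$. Let

$$J=\{j:\ i<j\le m,\ \pi_j\le4\Pi/m\}.$$

Then $|J|\ge\lfloor m/2\rfloor-m/4$. For $j\in J$ we have $\pi_j\le\Pi_i/2$, so (A.3) yields

$$z_j\le2\pi_jZ_i/\Pi_i\le\zeta:=64Z_i/m.$$

*Step 3: deleting and doubling.* Let $\chi\in\{-1,0,1\}^m$ vanish outside $J$. Delete block $j$ if $\chi_j=-1$, and double its number of sectors if $\chi_j=1$. Lay the resulting blocks upward from 0, and put $D_j=\sum_{t\le j}\chi_tz_t$.

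With the convention $b_{m+1}=0$, summation by parts gives

$$\Pi=\sum_{j\le m}a_jz_j+\tfrac12\sum_{j\le m}(b_j-b_{j+1})Z_j^2.$$

The modified blocks therefore cost

$$\Pi+\sum_j\lambda_j\chi_j+\tfrac12\sum_{j\le m}(b_j-b_{j+1})D_j^2,\tag{A.4}$$

where $\lambda_j=z_j\big(a_j+\sum_{t=j}^m(b_t-b_{t+1})Z_t\big)\ge0$. Note that $\sum_{j\le m}\lambda_j\le2\Pi$.

*Step 4: choice of $\chi$.* Group the elements of $J$, in order, into $G=\lfloor|J|/2\rfloor\ge m/9$ pairs. To each word in $\{0,1\}^G$ we attach signs $\xi_j=\pm1$ on the paired indices, as follows. The two signs in a pair are equal if its bit is 0 and opposite if its bit is 1. The overall sign of each successive pair is chosen to keep the running sum $\sum\xi_jz_j$ in $[-2\zeta,2\zeta]$. Every partial sum then has absolute value at most $3\zeta$.

Classify the words by the value of $\sum\xi_j$ and by the interval of length $\Pi/m^2$ that contains $\sum\lambda_j\xi_j$. There are at most $(m+1)(4m^2+1)$ classes. By Hoeffding's inequality, at most $2^Ge^{-G/8}$ words lie within Hamming distance $G/4$ of a given word. For $m\ge m_0$ the largest class has more words than this. It therefore contains two words that differ in more than $G/4$ bits.

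Let $\xi,\xi'$ be their signs and put $\chi=(\xi-\xi')/2$. Then

$$\sum_j\chi_j=0,\qquad |D_j|\le3\zeta\ \text{ for all } j,\qquad\Big|\sum_j\lambda_j\chi_j\Big|\le\Pi/m^2.$$

Each differing bit gives a nonzero entry of $\chi$. So at least $G/8$ entries equal $-1$, and as many equal $1$. Replacing $\chi$ by $-\chi$ if necessary, we may assume $D_m\ge0$.

Since $D_j=0$ for $j\le i$, the last term of (A.4) is at most $9b_i\zeta^2/2$. By (A.2), this is at most $9\cdot64^2\,\Pi/m^2$.

The modified blocks cover $[0,Z_m]$. Truncating them at $Z_m$ adds at most one block and no cost. The new plan has $n'\le n-G/8+1\le n-m/80$ blocks. Its extra cost is $O(\Pi/m^2)=O(m\Psi_n/n^3)$, as required. ∎

Now let $p\ge2$. Start from an $n$ with $\Psi_n=C$, and apply the lemma as long as $n>p$. The terms $(n-n')/n^3$ of all steps but the last sum to at most $\int_p^\infty x^{-3}dx=1/(2p^2)$. The last term is at most $1/p^2$. Hence $C_p\le\exp(3B/(2p^2))\,C$. Together with $C_p\le2C$ for all $p\ge1$, this proves the theorem. ∎

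### A.3. Proof of Theorem 3.2

The lower bound follows from Lemma 3.1 and Theorem 3.3(b), with $a=2$ and $\kappa(\Delta)\ge1+\Delta/2$. The instance in A.5 has a common time limit.

For the upper bound we need a rounding lemma. It combines the grouping of Fernandez de la Vega and Lueker (1981) with the pipage rounding of Ageev and Sviridenko (2004).

**Lemma A.2.** *Let items $1,\dots,n$ have sizes $w_j>0$ and prices $g_j\ge0$, and put $e_j=w_1+\dots+w_j$. Suppose that $N$ items are marked, and that the others have sizes at most $D$, prices at most $\bar g$ and total size $U$.*

*Then there is a sequence of copies of at most $2N+1+U/D$ distinct items, of total price at most $\sum_jg_j+\bar g$, with the following property. When laid end to end from the point $3D$, it extends beyond $e_n$, and every copy of item $j$ ends in $[e_j,e_j+6D]$.*

*Proof.* Split each maximal run of unmarked items greedily into cells of size at most $2D$, so that all but the last cell of the run have size at least $D$. There are at most $N+1+U/D$ cells. Replace each cell by a real number of copies of its item with least $g_j/w_j$, keeping the size of the cell. This does not raise the price. Marked items stay as they are.

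While two multiplicities are fractional, take the first two. Raise one and lower the other, keeping their total size and not raising their price, until one is an integer. At the end, round up the remaining fractional multiplicity, if any. This adds at most $\bar g$ to the price.

Consider any prefix of the cells. Its size is unchanged as long as it contains two fractional multiplicities. After that, only one of its multiplicities can change, and by less than 1. So the size of every prefix changes by less than $D$.

Now shift everything by $3D$. Marked items move forward by between $2D$ and $4D$. The copies for a cell that originally occupied $[a,b]$ lie in $[a+2D,b+4D]$. Since $b\le a+2D$ and the copied item originally ended in $[a,b]$, the claims follow. ∎

Fix $0<\varepsilon\le1$.

*Step 1: tightness at most 2.* Here $R_k\ge2L$ for all $k$. Put $R=2L$ and $u(x)=R\ln\frac R{R-x}$. The *$u$-length* of $[a,b]$ is $u(b)-u(a)$. Inside the strip it lies between $b-a$ and $2(b-a)$.

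**Outward move.** Suppose a type serves a sector of length $y$ and top $l$ at cost $g$. Then it can serve the sector of the same $u$-length with top $l'\in[l,R)$, at cost at most $gl'/l$.

Indeed, the new length is $y\frac{R-l'}{R-l}$. This is at most $y$, and at most $y\frac{R_k-l'}{R_k-l}$ if $R_k$ is finite. So (2) holds, and the cost bound follows from (1).

Take an optimal plan. Call a sector *cheap* if it costs at most $\varepsilon C$, and let $X$ be the total length of the cheap sectors. If $X=0$, the plan has fewer than $1/\varepsilon$ sectors and we are done. Otherwise, mark every sector that is not cheap, and every cheap sector longer than $\varepsilon X$. Fewer than $2/\varepsilon$ sectors are marked.

The cheap sectors with top at least $X/2$ have total length at least $X/2$. One of them, the *pivot*, therefore has top $l^*\ge X/2$ and cost per unit length at most $2C/X$. We rebuild the plan in both directions from $l^*$. In each direction the price of an item is its original cost, and $\bar g=\varepsilon C$.

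*Below $l^*$.* Apply Lemma A.2 to the sectors in downward order, with their lengths as sizes and $D=\varepsilon X$. Every copy is an inward move of its original. Fill the initial gap of length $3\varepsilon X$ with copies of the pivot, one of them truncated. Their price is at most $7\varepsilon C$. Discard everything below 0.

*Above $l^*$.* Apply Lemma A.2 to the sectors in upward order, with their $u$-lengths as sizes and $D=2\varepsilon X$. Fill the initial gap of $u$-length $6\varepsilon X$ with copies of the pivot, one of them truncated. Their price is at most $13\varepsilon C$. Every copy is an outward move, possibly truncated, from a top $l\ge X/2$ to a top $l'$ with

$$u(l')\le u(l)+12\varepsilon X\le(1+24\varepsilon)u(l).$$

Since $u$ is convex and $u(0)=0$, we have $l'\le(1+24\varepsilon)l$. So each copy costs at most $1+24\varepsilon$ times its price. Discard everything above $L$.

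The total price is at most $(1+22\varepsilon)C$, so the new plan costs at most $(1+24\varepsilon)(1+22\varepsilon)C\le(1+574\varepsilon)C$. The two values of $U/D$ sum to at most $1/\varepsilon$. The plan thus uses at most $4/\varepsilon+2+1/\varepsilon+1\le8/\varepsilon$ types.

*Step 2: general tightness.* Put $R=\sigma L/(\sigma-1)$, which is at most every reach. Fewer than $\log_2\sigma$ of the points $R(1-2^{-i})$, $i\ge1$, lie in $(0,L)$. In an optimal plan, keep each sector that contains such a point in its interior.

The other sectors form at most $\log_2(2\sigma)$ groups. Each group covers an interval $[a,b]$ with $(R-a)/(R-b)\le2$. This interval is a strip of tightness at most 2, with depot distance $\varphi+a$ and reaches $R_k-a$. Applying Step 1 to each group gives cost at most $(1+574\varepsilon)C$ with at most $9\log_2(2\sigma)/\varepsilon$ types. Take $\varepsilon=9\log_2(2\sigma)/p$. ∎

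### A.4. Proof of Lemma 3.1

A sector of type $k$ with top $l$ and $n$ customers is feasible exactly when $n\le q_k(l)$. It then costs at least $nc_k(l)$, with equality if $n=q_k(l)$. Since $c_k$ is nondecreasing, $C(S)\ge\delta WL\,\bar C(S)$.

Conversely, build a plan from the top down. At each top $l$, use the type in $S$ that minimizes $c_k(l)$, with its largest load. Apart from the last vehicle, whose cost is bounded, the total is $\delta W$ times a Riemann sum of the continuous function $\min_{k\in S}c_k$. The mesh is $O(1/\delta)$, and the limit follows. ∎

### A.5. Proof of Theorem 3.3

Let $L=1$ and $c=\min_kc_k$.

*Part (a), upper bounds.* We use only that the $c_k$ are affine, nonnegative and nondecreasing on $[0,1]$. Their minimum is a finite sum

$$c(x)=c(0)+\sum_tw_t\min\{x,t\},\qquad w_t\ge0,\quad 0<t\le1.$$

Cut $[0,1]$ into at most $p$ cells, with endpoint set $Z$. Serve each cell with the type that is best at its midpoint. The cost is the midpoint rule applied to $c$.

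For the function $\min\{x,t\}$, the integral is $t(2-t)/2$, and the midpoint rule exceeds it by $\operatorname{dist}(t,Z)^2/2$. To prove a ratio of $1+\gamma$, it thus suffices to choose $Z$ at random so that

$$\mathbb E\operatorname{dist}(t,Z)^2\le\gamma\,t(2-t)\qquad\text{for all }t\in(0,1].\tag{A.5}$$

For $p=1$, the set $Z=\{0,1\}$ gives $\gamma=1/3$.

For $p\ge2$ we use a randomly rotated grid of angles, an idea that goes back to Sas (1939). Let $\alpha=\pi/(4p-4)$ and $\omega_j=2\alpha(j+U)$ for $j\ge0$, where $U$ is uniform on $[0,1)$. Let $Z$ consist of 0, 1 and the points $1-\cos\omega_j$ for $0\le j\le p-2$. We prove (A.5) with $\gamma=\tau(\alpha)-1$. Write $t=1-\cos\theta$, so that $t(2-t)=\sin^2\theta$.

*Case $t\ge\sin^2\alpha$.* Choose $\phi\in[\alpha,\pi/2]$ with $\cos\theta=\cos\phi\cos\alpha$. The interval $[\phi-\alpha,\phi+\alpha)$ contains exactly one $\omega_j$, and it is uniformly distributed there. If $j>p-2$, then $\omega_j\ge\pi/2$, and the point $1\in Z$ is at least as close to $t$ as $1-\cos\omega_j$. Hence

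$$\begin{aligned}2\alpha\,\mathbb E\operatorname{dist}(t,Z)^2&\le\int_{-\alpha}^{\alpha}\big(\cos\phi\cos\alpha-\cos(\phi+\xi)\big)^2d\xi\\&=\alpha-\sin\alpha\cos\alpha-2(\tan\alpha-\alpha)\cos^2\theta\\&=2(\tan\alpha-\alpha)\sin^2\theta-(2\tan\alpha+\sin\alpha\cos\alpha-3\alpha).\end{aligned}$$

The last bracket vanishes at $\alpha=0$ and has derivative $2\cos^{-2}\alpha+2\cos^2\alpha-4\ge0$. This gives (A.5).

*Case $t<\sin^2\alpha$.* The first cut is $2Y^2$, where $Y=\sin(\omega_0/2)$ has density at least $1/\alpha$ on $[0,\sin\alpha]$. Using only this cut and the point 0,

$$\mathbb E\operatorname{dist}(t,Z)^2\le t^2-\frac1\alpha\int_0^{\sqrt t}(4ty^2-4y^4)\,dy=t\alpha^2z^2\left(1-\frac{8z}{15}\right)\le\frac7{15}\,t\alpha^2,$$

where $z=\sqrt t/\alpha\le1$. Since $\gamma\ge\alpha^2/3$ and $2-t\ge3/2$, (A.5) holds again.

*Part (a), lower bounds.* Any finite family of lines $a_k+b_kx$ with positive coefficients arises from (3). Take $\varphi=0$, $o_k=1$, $W<6\min_ka_k$, $Q_k=2/b_k$ and $f_k=(a_k-W/6)Q_k$.

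For $p=1$, the lines $\eta+x$ and $1/2+\eta x$ give a ratio tending to $4/3$ as $\eta\to0$.

For general $p$, take the tangents to the quarter circle $\sqrt{x(2-x)}$ at the points of a fine grid in $(0,1)$. As the grid is refined, $\bar C\to\pi/4$. Choose any $p$ of the tangents. Reflect the region below their minimum in the line $x=1$ and in the horizontal axis. The result is a convex polygon with at most $4p+2$ sides that contains a unit disc.

A convex polygon with at most $n$ sides containing a unit disc has area at least $n\tan(\pi/n)$ (Fejes Tóth, 1947). Hence $4\bar C_p\ge(4p+2)\tan\frac\pi{4p+2}$, which gives the bound.

*Part (b), upper bound.* Put $R=\sigma/(\sigma-1)$, which is at most every reach, and $\psi(x)=x/(R-x)$. Each $c_k$ is nondecreasing. Each $c_k/\psi$ is nonincreasing, because $(f_k+2o_k(\varphi+x))/x$, $(R-x)/q_k(x)$ and $1/\psi(x)$ are. So the type that is best at $z$ costs at most $c(z)$ at any $x\le z$, and at most $c(z)\psi(x)/\psi(z)$ at any $x\ge z$.

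Cut $[0,1/2]$ into $i$ equal cells, and serve each with the type that is best at its top. The excess over $\int_0^{1/2}c$ is at most $c(1/2)/(2i)\le\bar C/i$.

For the upper half, put $\nu(x)=\int_0^x\psi$ and define $G$ by $G(\nu(x))=c(x)/\psi(x)$. Then $G$ is nonincreasing and $c\,dx=G\,d\nu$. Let

$$\nu_0=\nu(1/2),\qquad\nu_1=\nu(1),\qquad\Delta=\frac{\ln(\nu_1/\nu_0)}{p-i}.$$

Add the types that are best at the points $\nu_0e^{(j+U)\Delta}$, $0\le j<p-i$, with $U$ uniform on $[0,1)$. The type that is best at $\nu_0$ has already been chosen. Serve each $\nu$ with the type of the last of these points below it.

That point is distributed as $\max\{\nu_0,\nu/\lambda\}$, where $\ln\lambda$ is uniform on $[0,\Delta]$. For fixed $\lambda$,

$$\int_{\nu_0}^{\nu_1}G(\max\{\nu_0,\nu/\lambda\})\,d\nu=(\lambda-1)\nu_0G(\nu_0)+\lambda\int_{\nu_0}^{\nu_1/\lambda}G\ \le\int_{\nu_0}^{\nu_1}G+(\lambda-1)\bar C.$$

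Since $\mathbb E\lambda=\kappa(\Delta)$, we obtain $\bar C_p\le(\kappa(\Delta)+1/i)\bar C$. Finally, $\nu_0\ge1/(8R)$ and $\nu_1\le\ln\sigma$. Therefore $\nu_1/\nu_0\le8\sigma\ln\sigma/(\sigma-1)\le8+8\ln\sigma$.

*Part (b), lower bound.* Give all types the reach $R=\sigma/(\sigma-1)$ and zero variable cost. Put $u=\ln\frac R{R-x}\in[0,\ln\sigma]$. The time limit allows a load of $q^*e^{-u}$, where $q^*=2R/(W/6+hv)$.

For each $z$ in a fine grid of $[0,\ln\sigma]$, include a type with capacity $q^*e^{-z}$ and fixed cost $1/(a+z)$. In the variable $t=\ln(a+u)$, with $t_z=\ln(a+z)$, its cost is

$$c_z(x)\,dx=\frac R{q^*}\,I_z(t)\,dt,\qquad I_z(t)=e^{t-t_z}\max\{1,e^{z-u}\}.$$

The variable $t$ ranges over an interval of length $\Lambda=\ln(1+a^{-1}\ln\sigma)$. We have $I_z(t_z)=1$, and

- $\ln I_z(t)=t-t_z$ for $t\ge t_z$;
- $\ln I_z(t)\ge(a-1)(t_z-t)$ for $t\le t_z$, because $du/dt\ge a$.

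As the grid is refined, the mean of $\min_zI_z$ over the full catalogue tends to 1.

Now take any $p$ types and put $\Delta=(1-1/a)\Lambda/p$. For $y\ge0$, the set on which their minimum is at most $e^y$ has measure at most $py\,(1+\frac1{a-1})=\Lambda y/\Delta$. So the logarithm of their minimum stochastically dominates the uniform distribution on $[0,\Delta]$. The mean of their minimum is therefore at least $\kappa(\Delta)$.

For the last assertion of the theorem, take $i=\lfloor\sqrt p\rfloor$ in the upper bound. In the lower bound, let $\sigma\to\infty$ and then $a\to\infty$. ∎

### A.6. Proof of Theorem 3.4

Keep the optimal number of strips. Every strip has tightness at most $\sigma$. Let $V(e)$ be the least cost of a strip at offset $e$ using at most $p$ types. By Theorems 3.1 and 3.2, $V(e)$ is within a factor $1+\varepsilon$ of the cost with the full catalogue if $p$ is a suitable multiple of $\varepsilon^{-1/2}$ when $\sigma=1$, or of $\log(2\sigma)/\varepsilon$ in general.

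We show that a few strip plans can serve all the strips at a further factor $1+\varepsilon$. Rescaling $\varepsilon$ then gives the theorem.

*Case $\sigma=1$.* The cost of a fixed plan is affine and nondecreasing in $e$, so $V$ is concave and nondecreasing. The distinct offsets $e_0<\dots<e_M$ are equally spaced, and each interior one belongs to two strips. We may assume $M\ge1$.

The linear interpolant $\tilde V$ of $V$ at these offsets is the minimum of its extended chords. By the upper bound in A.5, part (a), there are $O(\varepsilon^{-1/2})$ chords whose minimum $\hat V$ satisfies $\int\hat V\le(1+\varepsilon)\int\tilde V$. The trapezoidal rule is exact for $\tilde V$ and underestimates the integral of the concave function $\hat V$. Hence

$$2\sum_{0<j<M}\big(\hat V(e_j)-V(e_j)\big)\le\varepsilon\Big(V(e_0)+V(e_M)+2\sum_{0<j<M}V(e_j)\Big).$$

Keep the plans that attain $V$ at $e_0$, at $e_M$ and at both ends of each selected chord. The plan for the left end of a chord costs no more than the chord at all offsets to its left. The same holds on the right. So the kept plans achieve $\hat V$ at every interior offset and $V$ at the two extreme ones. This uses $O(\varepsilon^{-1/2})$ plans.

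*Case $\sigma<\infty$.* A strip plan remains feasible, and is no more expensive, at a smaller offset. Let $e^*$ be the largest offset.

Take a plan for an offset $e\in[e^*/2,e^*]$ and split each sector into $\lceil\sigma\rceil$ equal parts. The result is feasible at $e^*$, because $(R_k-e-l)/(R_k-e^*-l)\le\sigma$. Each part costs at most twice as much as the original sector. Thus $V(e^*)\le2\lceil\sigma\rceil V(e)$.

At least half of the strips have offset at least $e^*/2$. So $V(e^*)\le4\lceil\sigma\rceil\bar V$, where $\bar V$ is the mean of $V$ over the strips. Group the strips by the value of $V$ into intervals of length $\varepsilon\bar V$, and serve each group with the plan of its farthest strip. This uses $O(\sigma/\varepsilon)$ plans and adds at most $\varepsilon\bar V$ per strip. ∎

### A.7. Proof of Proposition 3.2

The distribution $\mu$ has a symmetric trapezoidal density on $[0,L']$, of height at most $2/L'$. It is a mixture of uniform distributions on intervals centred at $L'/2$. So convex functions have a smaller mean under $\mu$ than under the uniform distribution on $[0,L']$, and concave functions have a larger one.

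(a) Each $c_k$ has the form $a+br$ with $a,b\ge0$ and $a+b\bar r\ge\bar C_1$. Hence $c_k\ge\bar C_1\min\{1,r/\bar r\}$, and the mean of this minimum is $1-H$. Two types whose costs approach $1$ and $r/\bar r$ show sharpness. Finally, $\mathbb E|r-\bar r|\le L'/4$ and $\bar r\ge L'/2$, so $H\le1/4$.

(b) Use the types chosen in A.5 for the uniform distribution on $[0,L']$. Their excess over $c$ is nonnegative, so its mean at most doubles under $\mu$. The mean of the concave function $c$ does not decrease.

(c) Scale lengths so that $L'=1$. Repeat the upper bound in A.5, part (b), with $d\mu$ in place of $dx$ and with cells of equal mass in the lower half. We still have $\nu_0\ge1/(8R)$, because the density is nondecreasing on $[0,1/2]$. We still have $\nu_1\le\ln\sigma$, because $\psi$ is convex. ∎
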